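# A Converse Theorem for $\mathcal K$-Reduced Sectors: The Quartic Offset Is the Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scholl proves attractivity of Lur'e systems by means of a continuous Lyapunov-like function whose derivative is at most the negative of the sector form. The perturbation has to stay in the sector with a margin prescribed by an offset function. This article asks whether such a Lyapunov-like function must exist. We consider sectors with finite slopes and a stabilizing gain in their interior, and small offset functions that are of order $q\ge2$ at zero and linear at infinity. Suppose that all time-varying perturbations in the reduced sector yield global attractivity. Then a common Lyapunov-like function exists if $(q-4)(\nu-1)<2$, where $\nu$ is the controllability index. In particular, it always exists if $q\le4$. For every $q>4$, we construct a system with a scalar perturbation for which the converse fails. For second-order systems, the threshold is $q=6$.

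**Keywords:** *absolute stability, converse Lyapunov theorem, sector constraints, available storage, extremal norms*

## 1 Introduction

The purpose of this article is to decide when the approach to absolute stability proposed by Scholl [1] has a converse. In that approach, a quadratic form $w$ describes a sector, the perturbation is confined to the $\mathcal K$-reduced sector $w\ge\ell$, and attractivity is concluded from a continuous function $V$ with $D^+V\le-w$. The model offset function $\ell$ is of order $q$ at zero, so the perturbation may be tangent to the sector bound. The main theorem of [1] admits nonquadratic functions $V$, but only quadratic ones are constructed there. Does absolute stability in the reduced sector imply that some $V$ exists?

For time-varying perturbations and under Assumption 2.1, the answer is affirmative for all systems if and only if $q\le4$. Thus, the exponent $q=4$, which serves in [1] only as an illustration, is the largest one for which the approach loses nothing.

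If the inequality for $V$ is imposed for arbitrary inputs, it becomes a dissipation inequality. For minimal systems, nonquadratic solutions then add nothing to the circle criterion [2]. Other results that let the perturbation approach the sector bound [3, 4, 5] also rest on conditions of circle-criterion type. Molchanov and Pyatnitskii [6] give converse theorems for sectors in which all motions decay exponentially. In that case no offset function is needed, and our question is easy. It is substantial for critical sectors, which contain undamped motions. For these, extremal norms [7, 8] provide nonincreasing functions, and Wirth [9] shows that the worst-case growth rate is strictly monotone in the uncertainty set. Neither result compares the decrease with $w$. Related questions have been studied for non-Euclidean S-lemmas [10], the regularity of storage functions [11], and Zames–Falb multipliers [12]. We know of no earlier converse to the theorem in [1].

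The positive result rests on a lower bound for the decrease of an extremal norm by the $\nu$-th power of $\int w$. The negative result rests on a family of critical systems whose worst-case motion can leave the sector bound for a short time at almost no cost.

Secs. 2 and 3 fix the setting, and Sec. 4 explains where the exponent four comes from. Sec. 5 contains the converse theorem and Sec. 6 the counterexamples. Sec. 7 treats a second-order system, and Sec. 8 lists what remains open. The lemmas are proved in the appendix.

*Notation.* The Euclidean norm and the induced matrix norm are $|\cdot|$, and $s_\pm=\max\{\pm s,0\}$. We write $X\lesssim Y$ if $X\le cY$ with a positive constant $c$. Unless stated otherwise, constants depend only on the system, the sector, and the offset function. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero. Convolution is $(\psi*\alpha)(t)=\int_0^\infty\psi(\tau)\alpha(t-\tau)\,d\tau$.

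## 2 Problem description

We study the system
$$\dot x=Ax-Ba(t,Cx),\qquad t\ge0,\tag{1}$$
with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and $C\in\mathbb R^{p\times n}$. The sector is the set of pairs $(\zeta,\alpha)$ with
$$w(\zeta,\alpha):=\zeta^\top\Pi_{\zeta\zeta}\zeta+2\zeta^\top\Pi_{\zeta\alpha}\alpha+\alpha^\top\Pi_{\alpha\alpha}\alpha\ge0,$$
where $\Pi_{\zeta\zeta}$ and $\Pi_{\alpha\alpha}$ are symmetric. The following assumption is in force throughout.

**▶ Assumption 2.1.** The matrix $\Pi_{\alpha\alpha}$ is negative definite. There are $k>0$ and $K_{\rm stab}$ such that $w(\zeta,K_{\rm stab}\zeta)\ge k|\zeta|^2$ for all $\zeta$ and $A-BK_{\rm stab}C$ is Hurwitz. ◁

These are Assumptions 6.2 and 5.1 of [1]. The first condition holds for all three sector types in [1, Sec. 3]. Neither controllability nor observability is assumed. The *controllability index* $\nu\le n$ is the least positive integer for which $[B,AB,\dots,A^{\nu-1}B]$ spans the controllable subspace.

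**Admissible perturbations**

Given an offset function $\ell$, let $\mathcal A(\ell)$ be the set of continuous functions $a(t,\zeta)$ that are locally Lipschitz in $\zeta$, uniformly in $t$, and satisfy $w(\zeta,a(t,\zeta))\ge\ell(\zeta)$ for all $t$ and $\zeta$. We focus on the family from [1, eq. (30)],
$$\ell_q(\zeta)=h\min\{(|\zeta|/b)^q,\ |\zeta|/b\},\qquad q\ge2,\quad b>0,\quad 0<h<kb^2.\tag{2}$$
The bound on $h$ ensures that $K_{\rm stab}\zeta$ belongs to $\mathcal A(\ell_q)$.

**▶ Definition 2.2 (Lyapunov-like function).** The *defining inequality* for a perturbation $a$ is
$$D^+V(x)\le-w(Cx,a(t,Cx))\qquad\text{for all }x\in\mathbb R^n,\ t\ge0.\tag{3}$$
Here, $D^+$ is the upper right Dini derivative along the solution of (1) through $x$ at time $t$. A *Lyapunov-like function for $a$* is a continuous $V\colon\mathbb R^n\to\mathbb R$ with $V(0)=0$ that satisfies (3) both for $a$ and for $K_{\rm stab}\zeta$. ◁

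By [1, Thm. 5.4(i)], if $a\in\mathcal A(\kappa(|\cdot|))$ with $\kappa\in\mathcal K$ has a Lyapunov-like function, then the zero equilibrium of (1) is globally attractive.

**▶ Definition 2.3 (Losslessness).** The defining inequality is *lossless* for a given system, sector, and $\ell_q$ if global attractivity for all $a\in\mathcal A(\ell_q)$ implies that each $a\in\mathcal A(\ell_q)$ has a Lyapunov-like function. ◁

## 3 Sector description

**Normalization**

Let $K_0=-\Pi_{\alpha\alpha}^{-1}\Pi_{\zeta\alpha}^\top$ and $S=\Pi_{\zeta\zeta}+\Pi_{\zeta\alpha}K_0$. Completing the square gives $S\succeq kI$ and
$$w=|y|^2-|u|^2,\qquad y=S^{1/2}\zeta,\quad u=(-\Pi_{\alpha\alpha})^{1/2}(K_0\zeta-\alpha).$$
After renaming the matrices, the system reads
$$\dot x=Ax+Bu,\qquad y=Cx.\tag{4}$$
This transformation preserves $\nu$. By Assumption 2.1, all uncontrollable and all unobservable eigenvalues have negative real parts.

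**Motions in the sector**

A *gain* is a measurable matrix function $\Delta$ with $|\Delta(t)|\le1$. A *motion* is a solution of (4) with measurable $u$ and $w\ge0$. Equivalently, $u=\Delta y$ for some gain. We write $\Phi_\Delta(t)$ for the fundamental matrix of $A+B\Delta C$ with $\Phi_\Delta(0)=I$.

**Motions in the reduced sector**

A *$q$-motion* is a motion with $w\ge\ell_q$. Equivalently, $u=\Delta\varrho(y)$ for some gain, where
$$\varrho(y)=\big(1-\ell_q(\zeta)/|y|^2\big)^{1/2}y,\qquad\varrho(0)=0.$$
The quotient $\ell_q/|y|^2$ is at most $h/(kb^2)<1$, and its gradient is $O(1/|y|)$. Hence $\varrho$ is globally Lipschitz. Moreover,
$$|y-\varrho(y)|\le\ell_q(\zeta)/|y|\lesssim\min\{|y|^{q-1},1\}.\tag{5}$$
For every continuous gain, $u=\Delta(t)\varrho(y)$ defines an element of $\mathcal A(\ell_q)$.

## 4 The underlying idea

The natural candidate for $V$ is Willems' available storage [2], restricted to the reduced sector:
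$$V(x_0)=\sup\Big\{\int_0^\infty w\,dt:\ x(\cdot)\text{ is a $q$-motion with }x(0)=x_0\Big\}.\tag{6}$$
The question is whether (6) is finite. The following estimates serve only as motivation.

In a critical sector, the amplitude $r$ of a $q$-motion may decay as slowly as $\dot r\approx-r^{q-1}$. The obvious bound $w\lesssim r^2$ is then integrable only for $q<4$. However, a slowly decaying motion cannot spend much time in the middle of the sector. Staying there for a short time $\delta$ collects about $r^2\delta$ in (6), but it costs at least a fraction of order $\delta^\nu$ of the amplitude. Balancing $\delta^\nu=r^{q-2}$ suggests $V\lesssim r^\beta$ with
$$\beta=2-(q-2)\Big(1-\frac1\nu\Big).\tag{7}$$
This exponent is positive if and only if $(q-4)(\nu-1)<2$.

## 5 Main result

**▶ Theorem 5.1 (Converse theorem).** Let Assumption 2.1 hold, and fix $\ell_q$ as in (2). The following are equivalent:

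- (a) For every $a\in\mathcal A(\ell_q)$, the zero equilibrium of (1) is globally attractive.
- (b) There is an $M$ such that all motions satisfy $|x(t)|\le M|x(0)|$ for $t\ge0$.
- (c) For every $\kappa\in\mathcal K$ and every $a\in\mathcal A(\kappa(|\cdot|))$, the zero equilibrium is globally uniformly asymptotically stable.

If $(q-4)(\nu-1)<2$, they are also equivalent to the following:

- (d) A single function $V$ is a Lyapunov-like function for all $a\in\mathcal A(\ell_q)$.

In that case, (6) is such a function, and $0\le V(x)\lesssim|x|^\beta$ on each bounded set, with $\beta$ from (7). ◁

*Proof.* The implication (c)⇒(a) is immediate, (d)⇒(a) is [1, Thm. 5.4(i)], and (a)⇒(b) is Lemma A.2. Assume (b) from now on.

1. We may assume that $(A,C)$ is observable. Indeed, the observable part $x_\perp$ of the state obeys a system of the form (4), which inherits (b) and the spanning property that defines $\nu$. The function (6) depends only on $x_\perp$. The unobservable part obeys a Hurwitz linear system with an input of size $O(|x_\perp|)$, so it inherits uniform convergence to zero.

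2. By (b), the extremal norm
$$R(x_0)=\sup_{\Delta,\ t\ge0}|\Phi_\Delta(t)x_0|$$
satisfies $|x|\le R(x)\le M|x|$ and is nonincreasing along motions. For a nonzero motion and $j=0,1,\dots$, put
$$r_j=R(x(j)),\qquad D_j=r_j-r_{j+1},\qquad W_j=\int_j^{j+1}w\,dt.$$
Lemma A.4 provides constants $c,\gamma>0$ with the following property. Every step $j$ is either *exceptional*, meaning $c\,r_j\le e^{-\gamma j}r_0$, or it satisfies
$$D_j\ge c\,r_j\,(W_j/r_j^2)^\nu,\tag{8}$$
$$D_j\ge c\,\kappa(c\,r_j)/r_j\quad\text{if }w\ge\kappa(|y|)\text{ along the motion, }\kappa\in\mathcal K.\tag{9}$$

3. Consider motions with $w\ge\kappa(|y|)$ and $r_0\le\bar r$, and let $\epsilon>0$. Choose $j_0$ with $e^{-\gamma j_0}\bar r<c\epsilon$. A step $j\ge j_0$ with $r_j\ge\epsilon$ is not exceptional, so $D_j\ge c\,\kappa(c\epsilon)/\bar r$. Hence $r_j<\epsilon$ after a number of steps that is independent of the motion. The norms $|y|$ and $|\zeta|$ are equivalent, and the set of motions is invariant under time shifts. Together with (b), this proves (c).

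It remains to prove (d) when $\beta>0$. We consider $q$-motions with $r_0\le\bar r$ and let constants depend on $\bar r$.

4. In a nonexceptional step, (9) gives $D_j\gtrsim r_j^{q-1}$. Therefore, by (8),
$$W_j\lesssim r_j^{2-1/\nu}D_j^{1/\nu}=r_j^{2-1/\nu}D_j^{-(1-1/\nu)}D_j\lesssim r_j^{\beta-1}D_j\le\max\{1,1/\beta\}\,(r_j^\beta-r_{j+1}^\beta).$$
In an exceptional step, $W_j\lesssim r_j^2\lesssim e^{-2\gamma j}r_0^2$. Since $\beta\le2$, summation yields $\int_0^\infty w\,dt\lesssim r_0^\beta$. Thus, (6) is finite, obeys the claimed bound, and vanishes at zero.

5. Define $V_T$ as in (6), with the integral taken over $[0,T]$. Since $\varrho$ is Lipschitz, this integral is locally Lipschitz in $x_0$, uniformly in the gain. So $V_T$ is continuous. By item 4,
$$0\le V(x_0)-V_T(x_0)\lesssim\sup|x(T)|^\beta,$$
where the supremum is over the $q$-motions from $x_0$. By item 3, the right-hand side tends to zero as $T\to\infty$, uniformly on bounded sets. Hence $V$ is continuous.

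6. Solutions of (1) with $a\in\mathcal A(\ell_q)$ are $q$-motions, and $q$-motions can be concatenated. Along such a solution, we therefore have
$$V(x(t+\tau))-V(x(t))\le-\int_t^{t+\tau}w\,dt'.$$
The integrand is continuous, so dividing by $\tau$ and letting $\tau\downarrow0$ gives (3). This includes the perturbation $K_{\rm stab}\zeta$. ∎

**▶ Remark 5.2 (Relation to the LMI).** If the linear matrix inequality of [1, Thm. 6.1] is feasible, then (a) holds. Under Assumption 2.1, statement (c) then gives global uniform asymptotic stability without the condition $\operatorname{rank}C=n$ of [1, Thm. 5.5]. ◁

## 6 Nonexistence beyond the quartic offset

**▶ Theorem 6.1 (Counterexamples).** Let $N\ge2$ be even. There is a system (1) of order $n=N+3$ with $m=p=1$ and the sector $[0,1]$ that satisfies Assumption 2.1 and (a)–(c), and has the following property. For every $\ell_q$ with $q>4+2/N$, there is an $a\in\mathcal A(\ell_q)$, periodic in $t$, for which (3) has no continuous solution. ◁

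The system will have a line of equilibria at the upper sector bound. Its worst-case motion carries an equilibrium to its negative. This mechanism, and the first-exit argument that proves stability, are modeled on the $3/2$-theorem of Myshkis and Yorke for delay equations [13].

**Construction of the system**

Let $Q(t)=(t-1)^N(3-t)$. For small $\mu>0$, define $\varphi_0(t)=\varepsilon Q(t)e^{-\mu t}$, where $\varepsilon$ is determined by
$$1+\int_0^3\varphi_0+2\int_3^\infty\varphi_0=0.$$
Then $\varepsilon>0$, and $\varepsilon\to0$ as $\mu\to0$. For large $\lambda$, we seek
$$f(t)=(\lambda-\varphi(0))e^{-\lambda t}+\varphi(t),\qquad\varphi(t)=P(t)e^{-\mu t},$$
with a polynomial $P$ of degree at most $N+1$, such that
$$f(1)=\dots=f^{(N-1)}(1)=0,\qquad f(3)=0,\qquad\int_0^3f+2\int_3^\infty f=0.\tag{10}$$
These are $N+2$ linear equations for the coefficients of $P$. As $\lambda\to\infty$ with $\mu$ fixed, they converge to a linear system whose unique solution is $\varepsilon Q$. So they are solvable for large $\lambda$, and $P\to\varepsilon Q$.

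Put $\psi=f+f'/\lambda=\varphi+\varphi'/\lambda$. The system, with input $\alpha$ and output $\zeta$, is
$$\dot\xi=\lambda(\alpha-\zeta),\qquad\zeta=\xi-\psi*\alpha,\qquad w=\alpha(\zeta-\alpha).\tag{11}$$
The filter $\psi*\alpha$ is realized by a Jordan block of size $N+2$ with eigenvalue $-\mu$. The system matrix has the eigenvalues $-\lambda$ and $-\mu$, so Assumption 2.1 holds with a small $K_{\rm stab}>0$. Motions are given by $\alpha=\vartheta\zeta$ with $\vartheta(t)\in[0,1]$, which corresponds to $\Delta=1-2\vartheta$ in (4).

Since $f(0)=\lambda$, solutions that are bounded in the past satisfy
$$\xi=f*\alpha,\qquad\lambda\zeta=-f'*\alpha.\tag{12}$$
The Laplace transform of $f$ has degree $N+3=n$, so the system is controllable.

**Properties of the kernels**

Let $\mu$ be small and $\lambda\ge\lambda_0(\mu)$, with $\lambda_0(\mu)\ge1/\varepsilon$ sufficiently large. Here and in Lemma A.6, constants depend only on $N$, and $o(1)$ refers to $\mu\to0$.

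- (P1) $f/\varphi_0\ge1/2$ on $[0,\infty)$, and $f/\varphi_0\le2$ on $[1/4,\infty)$.
- (P2) $|f'(t)|\lesssim\varepsilon|t-1|^{N-1}(1+t)^2e^{-\mu t}$ for $t\ge1/4$.
- (P3) The functions $\varphi,\psi$ and their first two derivatives are $O(\varepsilon(1+t)^{N+1}e^{-\mu t})$. Moreover, $\psi/\varepsilon=Q+o(1)$ in $C^1[0,4]$, and $1/2\le\psi/\varphi_0\le2$ on $[4,\infty)$.

To verify these, fix $\mu$ and let $\lambda\to\infty$. The polynomials $e^{\mu t}\varphi$ and $e^{\mu t}\psi$ converge coefficientwise to $\varepsilon Q$. On $[1/4,4]$, the function $f$ converges to $\varphi_0$ in $C^{N+1}$ and shares its zeros, with multiplicities. The term $(\lambda-\varphi(0))e^{-\lambda t}$ is positive. On $[4,\infty)$, this term and its derivative become uniformly negligible relative to $\varphi_0$.

By (10), (P1), and (P3),
$$\xi_*:=\int_0^\infty f=\int_3^\infty|f|=\tfrac12+o(1),\qquad\int_0^\infty\psi=\xi_*-1,\qquad\int_0^\infty|\psi|<1.\tag{13}$$
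For $\vartheta=1$, the system therefore has an equilibrium $x_*$ with $\zeta=\alpha=1$ and $\xi=\xi_*$.

*Proof of Theorem 6.1.*

1. By Lemma A.6, the motions from $x_*$ have a common bound if $\mu$ is small. Fix such a $\mu$ and $\lambda\ge\lambda_0(\mu)$. Lemma A.1 gives (b), and Theorem 5.1 gives (a) and (c). Constants may now depend on $\mu$ and $\lambda$.

2. Let the system rest at $x_*$ for $t\le0$. Apply $\vartheta=0$ on $[0,3]$, except that $\vartheta=1/2$, i.e., $\Delta=0$, on $[2,2+\delta]$. By (12), $\zeta(2)=f(2)/\lambda>0$. So $\zeta$ is bounded away from zero on $[2,2+\delta]$, uniformly for small $\delta$. Since $f$ has a zero of order $N$ at $1$,
$$\xi(3)=-\xi_*+\int_2^{2+\delta}f(3-\tau)\alpha(\tau)\,d\tau=-\xi_*+O(\delta^{N+1}).$$

3. Apply $\vartheta=1$ for $t\ge3$. Then $\xi$ is constant. The remaining dynamics have the characteristic polynomial $(s+\mu)^{N+2}(1+\hat\psi(s))$, where $\hat\psi$ is the Laplace transform of $\psi$. This polynomial is Hurwitz by (13). Hence $x(t)$ converges exponentially to $(\xi(3)/\xi_*)x_*$, and
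$$|x(T_\delta)+x_*|\lesssim\delta^{N+1}\quad\text{for some }3\le T_\delta\lesssim\log(1/\delta).$$

4. Lemma A.5 now applies. For the perturbation $u=\sin(t)\varrho(y)$, every continuous solution of (3) satisfies
$$V(rx_*)-V(0)\gtrsim r^{\,2-(q-2)N/(N+1)}\big/\log(1/r)$$
for small $r>0$. If $q>4+2/N$, the exponent is negative. This contradicts continuity at zero. ∎

Theorems 5.1 and 6.1 together answer the question of the introduction.

**▶ Corollary 6.2 (Threshold).** Let $q\ge2$. The defining inequality is lossless for all systems that satisfy Assumption 2.1 if and only if $q\le4$. It is lossless for all such systems of order $n\ge2$ if $q<4+2/(n-1)$. For odd $n\ge5$, it fails to be lossless for some system of order $n$ if $q>4+2/(n-3)$. ◁

## 7 Example

The following system shows that, for $n=2$, both the range $q<6$ and the exponent $\beta$ in Theorem 5.1 are optimal. Its worst-case switching law is classical, see [14].

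**▶ Example 7.1.** Consider
$$\ddot z+2\dot z+z+a(t,z)=0$$
with the sector $[0,\omega^2]$, where $\omega\approx4.10$ is the positive solution of
$$\tfrac12\log(1+\omega^2)=1+\frac{\pi-\arctan\omega}{\omega}.\tag{14}$$
The circle criterion covers only the sector $[0,8]$, whereas $\omega^2\approx16.8$.

Write $\alpha=K(t)z$. Let $K^*=0$ for $z\dot z>0$ and $K^*=\omega^2$ for $z\dot z<0$. Under this law, the solution from $x_*=(z,\dot z)=(0,1)$ reaches $(1/e,0)$ at $t=1$. After the further time $(\pi-\arctan\omega)/\omega$, it reaches $-x_*$ by (14). The resulting closed orbit is a $C^1$ curve, because the two vector fields are parallel at the switching points. Its polar angle is strictly decreasing, since $z\ddot z-\dot z^2=-(z+\dot z)^2-K^*z^2<0$ along it.

The orbit is therefore the unit level set of a positive definite, positively homogeneous function $U$ that is $C^1$ off the origin. The derivative $\partial U/\partial\dot z$ has the sign of $\dot z$. Along any motion,
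$$\dot U=\frac{\partial U}{\partial\dot z}\,(K^*-K)z\le0.$$
Thus, (b) holds. By Theorem 5.1, a common Lyapunov-like function with $V(x)\lesssim|x|^{3-q/2}$ near zero exists for every $q<6$.

Now use the central gain $K=\omega^2/2$ on $[1-\delta/2,1+\delta/2]$, and keep the other switching times. This changes the fundamental matrix by $O(\delta^2)$. Lemma A.5, with $N=1$ and bounded $T_\delta$, shows that for $q>2$ every common Lyapunov-like function satisfies
$$V(rx_*)\gtrsim r^{3-q/2}.$$
For $q=4$, no such function is differentiable at the origin. For $q\ge6$, the lemma excludes a continuous solution of (3) already for the perturbation $u=\sin(t)\varrho(y)$. ◁

## 8 Conclusion

Under Assumption 2.1, nonquadratic Lyapunov-like functions certify every absolutely stable reduced sector with an offset function (2) of order at most four. For each larger order, there is a system where they fail. The exact threshold in a fixed dimension $n\ge3$ remains open. The results do not cover singular $\Pi_{\alpha\alpha}$, or absolute stability with respect to time-invariant perturbations only.

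## A Appendix

Lemmas A.1–A.5 use the normalization (4). Lemma A.6 concerns the system (11). The first lemma is a standard irreducibility argument, cf. [7].

**▶ Lemma A.1 (One initial state suffices).** Let $(A,B)$ be controllable, and let $x_0$ lie outside the unobservable subspace. If the motions from $x_0$ have a common bound, then (b) holds. ◁

*Proof.* The states whose motions have a common bound form a subspace. By concatenation, it is invariant under $e^{(A+B\Delta C)t}$ for all constant gains and $t\ge0$. Hence it is invariant under $A$ and under every $B\Delta C$. Since it contains $x_0$, it is not contained in $\ker C$. So it contains the range of $B$, and it equals $\mathbb R^n$ by controllability. Applying the bound to a basis gives (b). ∎

**▶ Lemma A.2 (Necessity of bounded motions).** Statement (a) implies (b). ◁

*Proof.* The Kalman decomposition makes all matrices $A+B\Delta C$ block triangular. One diagonal block belongs to the minimal part, and the others are constant and Hurwitz. By variation of constants, (b) for the minimal part implies (b) for the system. Also, (a) passes to the minimal part by starting in the controllable subspace. So assume minimality.

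Suppose (b) fails. By Lemma A.1, every unit vector $x_0$ admits a gain and a time $T\ge1$ with $|\Phi_\Delta(T)x_0|>2$. By approximation in $L^1$, we may take $\Delta$ continuous with $\Delta(0)=\Delta(T)=0$. By compactness, finitely many pairs $(\Delta,T)$ serve all unit vectors.

By (5), there is a $c_0$ such that, from every state, one of these pairs yields a $q$-motion with $|x(T)|\ge2|x(0)|-c_0$. Start with $|x(0)|>c_0$ and concatenate. This produces a continuous gain with an unbounded $q$-motion, contrary to (a). ∎

The next proof combines a block version of Pólya's factorization [15] with the divided-difference argument for sublevel sets, see [16]. The coefficients are only measurable, so $X_1$ need not have higher derivatives.

**▶ Lemma A.3 (Sublevel estimate).** Let $X=(X_1,\dots,X_\nu)$, with blocks of equal size, solve $\dot X=H(t)X$ on $[0,1]$. Suppose $H$ is measurable, $|H|\le L$, $H_{i,i+1}=I$, and $H_{ij}=0$ for $j>i+1$. There is a $c>0$, depending only on $L$ and the dimensions, such that
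$$\operatorname{meas}\{t:\ |X_1(t)|<c\,\theta^{\nu-1}\max|X|\}\le\theta\qquad\text{for all }\theta\in(0,1].$$
◁

*Proof.* Let $|X_1|\le\sigma$ on a set $E$ of measure at least $\theta$. It suffices to show $\max|X|\lesssim\sigma\theta^{1-\nu}$. By Gronwall's inequality, all values of $|X|$ are comparable. We may therefore pass to a subinterval of a small fixed length $\tau$, shifted to $[0,\tau]$, on which $E$ has measure at least $\tau\theta$.

On this interval, the fundamental matrix is $I+O(\tau)$. It factors as $\mathcal L\mathcal U$, with $\mathcal L$ block lower triangular and $\mathcal U$ block upper triangular with identity diagonal. Both factors are Lipschitz and equal to $I+O(\tau)$. In the identity
$$\dot{\mathcal U}\mathcal U^{-1}=\mathcal L^{-1}H\mathcal L-\mathcal L^{-1}\dot{\mathcal L},$$
the left-hand side is strictly block upper triangular. The right-hand side vanishes above the first block superdiagonal. Hence $Z=\mathcal L^{-1}X=\mathcal UX(0)$ satisfies
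$$\dot Z_i=\Theta_iZ_{i+1}\quad(i<\nu),\qquad\dot Z_\nu=0,\qquad\Theta_i=\mathcal L_{ii}^{-1}\mathcal L_{i+1,i+1}=I+O(\tau).$$
Also, $Z_1=\mathcal L_{11}^{-1}X_1$, so $|Z_1|\lesssim\sigma$ on $E$.

Call $\int GZ_i\,d\pi$ a *mean of $Z_i$ on an interval $J$* if $\pi$ is a probability measure on $J$, $G=I+O(\tau)$, and $\int G\,d\pi=I$. Take two means, on intervals $J_1<J_2$ at distance at least $\delta$. Their difference is $\int\Omega\Theta_iZ_{i+1}\,dt$, taken over the convex hull of $J_1\cup J_2$. Here,
$$\Omega(t)=\int_{(-\infty,t]}G_1\,d\pi_1\ \text{ on }J_1,\qquad\Omega(t)=\int_{(t,\infty)}G_2\,d\pi_2\ \text{ on }J_2,$$
and $\Omega=I$ between the intervals. Thus, $\Omega\Theta_i=\omega(t)(I+O(\tau))$ with a scalar $\omega\ge0$ and $\int\omega\ge\delta$. The matrix $(\int\Omega\Theta_i\,dt)^{-1}$ has norm at most $2/\delta$. Multiplying the difference by it gives a mean of $Z_{i+1}$ on the convex hull.

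Choose $2^{\nu-1}$ points of $E$ at mutual distances at least $\delta=2^{-\nu}\tau\theta$. Start with the values of $Z_1$ at these points, and combine neighboring means in disjoint pairs, in $\nu-1$ rounds. A single small $\tau$ serves all rounds. For every $i$, we obtain a mean of $Z_i$ of size $O(\sigma\delta^{1-i})$. The block $Z_\nu$ equals its mean, and for $i<\nu$, the block $Z_i$ differs from its mean by $O(\max|Z_{i+1}|)$. Downward induction gives $\max|Z|\lesssim\sigma\theta^{1-\nu}$. ∎

**▶ Lemma A.4 (Decrease of the extremal norm).** Let (b) hold, and let $(A,C)$ be observable. There are $c,\gamma>0$ such that every step $j$ of every nonzero motion satisfies either $c\,r_j\le e^{-\gamma j}r_0$, or both (8) and (9). ◁

*Proof.* Choose a supporting functional $\chi_1$ of $R$ at $x(j+1)$. That is, $\chi_1^\top x(j+1)=r_{j+1}$, and $\chi_1^\top z\le R(z)$ for all $z$. Let $\hat y=y/|y|$, with $\hat y=0$ where $y=0$. On $[j,j+1]$, solve
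$$-\dot\chi=A^\top\chi+C^\top\hat y\,|s|,\qquad s=B^\top\chi,\qquad\chi(j+1)=\chi_1.$$
The right-hand side is Lipschitz in $\chi$. This is the adjoint equation for the gain $\tilde\Delta=\hat s\hat y^\top$, with $\hat s$ defined like $\hat y$. Since $R$ is nonincreasing along the motions with this gain, $\chi(j)^\top z\le R(z)$ for all $z$, cf. [8, Lemma 1]. Along the given motion, $\frac d{dt}\chi^\top x=s^\top u-|s||y|$. Since $w=(|y|+|u|)(|y|-|u|)$ and $|y|\lesssim r_j$, we obtain
$$D_j\ge\int_j^{j+1}|s|\,(|y|-|u|)\,dt\gtrsim\frac1{r_j}\int_j^{j+1}|s|\,w\,dt.\tag{15}$$

Let $P_c$ be the orthogonal projection onto the controllable subspace. The uncontrollable dynamics are Hurwitz, so $|(I-P_c)x(t)|\lesssim e^{-\gamma t}r_0$ for some $\gamma>0$. Gronwall's inequality gives $r_j\lesssim r_{j+1}$, and hence
$$r_j\lesssim\chi_1^\top x(j+1)\lesssim|P_c\chi_1|\,r_j+e^{-\gamma j}r_0.$$
So either $r_j\lesssim e^{-\gamma j}r_0$, or $|P_c\chi_1|\gtrsim1$. Assume the latter.

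The vectors $X_i=(-1)^{i-1}B^\top(A^\top)^{i-1}\chi$ satisfy $\dot X_i=X_{i+1}+E_i(t)X_1$ with uniformly bounded matrices $E_i$. By the spanning property of $\nu$, the vector $X_{\nu+1}$ is a fixed linear function of $X=(X_1,\dots,X_\nu)$, and $|X|\gtrsim|P_c\chi|$. Lemma A.3 yields, for all $\theta\in(0,1]$,
$$|s|\gtrsim\theta^{\nu-1}\quad\text{outside a subset of }[j,j+1]\text{ of measure at most }\theta.\tag{16}$$

We have $0\le w\le c_1r_j^2$ with a constant $c_1$. If $W_j>0$, choose $\theta=W_j/(2c_1r_j^2)$. The excluded set in (16) then carries at most half of $W_j$, and (15) gives (8).

Finally, apply Lemma A.3 to the $n$ blocks $CA^{i-1}x$. Its hypotheses hold by $u=\Delta y$ and the Cayley–Hamilton theorem. By observability, $|y|\gtrsim r_j$ outside a set of measure at most $1/4$. By (16), $|s|\gtrsim1$ outside another such set. Now (15) gives (9). ∎

**▶ Lemma A.5 (Lower bound on $V$).** Let $m=p=1$, $q>2$, $N\ge1$, and $x_*\ne0$, and let (b) hold. Suppose that, for each small $\delta>0$, there is a piecewise constant gain on $[0,T_\delta]$, with $1\le T_\delta\lesssim\log(1/\delta)$, whose motion from $x_*$ satisfies:

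- (i) $|x(T_\delta)+x_*|\lesssim\delta^{N+1}$;
- (ii) $\Delta=0$ and $|y|\gtrsim1$ on an interval of length $\delta$.

Then every continuous solution $V$ of (3) for the perturbation $u=\sin(t)\varrho(y)$ satisfies, for small $r>0$,
$$V(rx_*)-V(0)\gtrsim r^{\,2-(q-2)N/(N+1)}/T_\delta,\qquad\text{where }\delta^{N+1}=r^{q-2}.$$
◁

*Proof.* A continuous function with nonpositive upper right Dini derivative is nonincreasing. Hence $V(x(t))+\int^tw$ is nonincreasing along solutions. These tend to zero by Theorem 5.1, so $V\ge V(0)$.

The same monotonicity holds along $q$-motions with a constant gain $\Delta=\sin\tau$. To see this on an interval of length $T$, concatenate $i$ pieces of solutions, each run over the time interval $[\tau,\tau+T/i]$. Since $V$ does not depend on time, the inequalities for the pieces add up. As $i\to\infty$, the gain of the concatenation converges uniformly to $\Delta$, and the inequality passes to the limit by continuity. Consequently,
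$$V(x(0))-V(0)\ge\int_0^tw\,dt'\tag{17}$$
for all $q$-motions with piecewise constant gain.

Extend the given gain periodically. Let $\Phi$ be its fundamental matrix, and let $x$ be its $q$-motion from $rx_*$. By (b), (i), (5), and variation of constants,
$$|\Phi(jT_\delta)x_*-(-1)^jx_*|\lesssim j\delta^{N+1},\qquad|x(t)-r\Phi(t)x_*|\lesssim t\,r^{q-1}=r\,t\,\delta^{N+1}.$$
Let $J=\lfloor\theta/(T_\delta\delta^{N+1})\rfloor$ with a small constant $\theta>0$, and note that $J\to\infty$ as $r\to0$. For $j<J$ and $t\in[0,T_\delta]$,
$$|x(jT_\delta+t)-(-1)^jr\Phi(t)x_*|\lesssim\theta r.$$
By (ii), each of the first $J$ periods contains an interval of length $\delta$ on which $w=|y|^2\gtrsim r^2$. So (17) gives $V(rx_*)-V(0)\gtrsim r^2\delta J$, which is the claim. ∎

**▶ Lemma A.6 (Bounded motions of the counterexample).** Let $\mu$ be small and $\lambda\ge\lambda_0(\mu)$. If a motion of (11) rests at $\zeta_0x_*$ up to some time, with $|\zeta_0|<1$, then $|\zeta|<1$ and $|\xi|<\xi_*$ at all times. ◁

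*Proof.* Suppose that $t_1$ is the first time at which one of the inequalities fails.

*Step 1: $|\zeta(t_1)|<1$.* Put $v=1-\zeta$ and
$$H=\xi_*-\xi+\tilde\psi*(1-\alpha),\qquad\tilde\psi=-\psi\,1_{(4,\infty)}\ge0.$$
The function $H$ is continuous and positive on $(-\infty,t_1]$. By (13), $v=\xi_*-\xi-\psi*(1-\alpha)$. Hence
$$|v(t)-H(t)|\lesssim\varepsilon\int_{t-4}^t(1-\alpha)\,d\tau.\tag{18}$$
We claim that $|v-H|<H/2$ on $(-\infty,t_1]$. This holds while the system rests, since then $H\ge\xi_*(1-\zeta_0)$. Suppose $t\le t_1$ is the first time of equality. Then (18) gives $H(t)\lesssim\varepsilon$, so $\zeta(t)>0$.

By (P3) and the monotonicity of $|Q|$ on $[4,\infty)$, we have $\tilde\psi(\tau)\le5\tilde\psi(\tau+\tau')$ for $0\le\tau'\le4$. Let $t'\in[t-4,t]$ be such that $\zeta\ge0$ on $[t',t]$. Then $\xi$ is nonincreasing on that interval, so $H(t')\le5H(t)$ and $v(t')\le8H(t)<1$. Consequently, $\zeta$ has no zero in $[t-4,t]$, and $v\le8H(t)$ there. It follows that
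$$\int_{t-4}^t(1-\alpha)\,d\tau=\int_{t-4}^tv\,d\tau+\frac{\xi(t-4)-\xi(t)}\lambda\le33H(t).$$
For small $\varepsilon$, (18) contradicts the assumed equality. This proves the claim, and so $v(t_1)>0$. By symmetry, $|\zeta(t_1)|<1$.

*Step 2: Comparison with the worst-case motion.* By symmetry, assume $\xi(t_1)=-\xi_*$. Then $\zeta(t_1)\ge0$, since otherwise $\xi$ would be nondecreasing just before $t_1$. Continue the motion with $\vartheta=0$ until $\zeta$ first vanishes, possibly at $t_1$ itself. This happens in finite time, for otherwise $\xi\le-\xi_*$ forever, although $\xi\to0$. Shift time so that it happens at $t=3$. Then
$$\zeta(3)=0,\qquad\xi(3)\le-\xi_*,\qquad\xi\ge\xi(3)\ \text{ and }\ |\alpha|<1\ \text{ on }(-\infty,3].$$
Define $g=\alpha-1_{(-\infty,0)}$, so that $|g|\le2$, and
$$\Lambda=\int_{-\infty}^3|f(3-\tau)|\,|g(\tau)|\,d\tau,\qquad\Gamma=\int_0^3f(3-\tau)\,\alpha_-(\tau)\,d\tau.$$
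By (P1), $f$ has the sign of $Q$. Hence (12) and (13) give $\xi(3)+\xi_*=\Lambda-2\Gamma$. Since $g<0$ on $(-\infty,0)$, we conclude
$$0<\Lambda\le2\Gamma.\tag{19}$$
We will contradict (19) by showing $\Gamma\lesssim\varepsilon\Lambda$.

*Step 3: $\Lambda$ is small.* Put $\sigma=\Lambda/\varepsilon$. By (P1),
$$\int_{-\infty}^3|\tau|\,|2-\tau|^Ne^{-\mu(3-\tau)}|g(\tau)|\,d\tau\le2\sigma.\tag{20}$$
Let $E=\int_{-\infty}^3(4-\tau)^{N+1}e^{-\mu(3-\tau)}|g(\tau)|\,d\tau$. Outside neighborhoods of $0$ and $2$, the two weights are comparable. Since $|g|\le2$, we have $E\lesssim1+\sigma$, and $E\to0$ if $\sigma\to0$.

Define $F=-\psi'*\alpha$. By (P3),
$$F(t)=\psi(t_+)-(\psi'*g)(t)=\psi(t_+)+O(\varepsilon E)\qquad\text{on }[-1,3].$$
The derivative of $\psi*\alpha$ is $\psi(0)\alpha-F=O(\varepsilon+\Lambda)$ on $[0,3]$. From $\xi(t)\ge\xi(3)=(\psi*\alpha)(3)$, we therefore get
$$\alpha_-(t)\le\zeta_-(t)\lesssim(\varepsilon+\Lambda)(3-t)\qquad\text{on }[0,3].$$
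Since $\int_0^3\tau f(\tau)\,d\tau\lesssim\varepsilon+1/\lambda\lesssim\varepsilon$, (19) yields $\Lambda\lesssim\varepsilon(\varepsilon+\Lambda)$. Thus, $\sigma\lesssim\varepsilon$ and $E=o(1)$. Differentiating $\zeta$ now gives, uniformly on $[-1,3]$,
$$\dot\zeta=-\big(\lambda(1-\vartheta)+\psi(0)\vartheta\big)\zeta+F,\qquad F=\varepsilon\big(Q(t_+)+o(1)\big).\tag{21}$$
The coefficient $\lambda(1-\vartheta)+\psi(0)\vartheta$ is positive.

*Step 4: The interval $[0,3/4]$.* Since $E=o(1)$, the input $\alpha$, and hence $\zeta$, is positive somewhere in $(-1,0)$. Moreover, $F>0$ on $[-1,3/4]$. By (21), $\zeta>0$ on $[0,3/4]$.

*Step 5: The interval $[3/4,3/2]$.* For $t$ in this interval, (12) gives
$$\lambda\zeta(t)=f(t)-\int_{-\infty}^{1/2}f'(t-\tau)g(\tau)\,d\tau-\int_{1/2}^tf'(t-\tau)\alpha(\tau)\,d\tau.\tag{22}$$
By (P2) and (20), the range $\tau\le-1$ contributes $O(\Lambda)$. For $-1\le\tau\le1/2$, (P2) and $N\ge2$ give
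$$|f'(t-\tau)|\lesssim\varepsilon\big(|t-1|^{N-1}+|\tau|\big).$$
On that range, (20) and $|g|\le2$ imply $\int|\tau||g|\lesssim\sigma$ and $\int|g|\lesssim\sqrt\sigma$. So the first integral in (22) is $O\big(\varepsilon(|t-1|^{N-1}\sqrt\sigma+\sigma)\big)$. On the other hand, $f(t)\gtrsim\varepsilon|t-1|^N$. By Young's inequality and $\sigma^{N/2}\le\sigma$, the first two terms on the right of (22) together are at least $-O(\Lambda)$.

For the last term, put $z(t)=\int_{1/2}^t\lambda e^{-\lambda(t-\tau)}\alpha_-(\tau)\,d\tau$. We have
$$-f'(t)=\lambda(\lambda-\varphi(0))e^{-\lambda t}-\varphi'(t),\qquad0<\lambda-\varphi(0)\le\lambda.$$
Also, $\int_{1/2}^{3/2}|\alpha|\lesssim\sigma$ by (20). Hence the last term, including its sign, is at least $-\lambda z-O(\Lambda)$. Altogether,
$$\alpha_-\le\zeta_-\le z+O(\Lambda/\lambda),\qquad\dot z=\lambda(\alpha_--z)\le O(\Lambda).$$
By Step 4, $z(3/4)=0$. Thus, $\zeta_-\lesssim\Lambda$ on $[3/4,3/2]$.

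*Step 6: The interval $[3/2,3]$.* On $[3/2,3-1/N]$, we have $F\gtrsim\varepsilon$, and $\dot\zeta\ge F$ wherever $\zeta\le0$. Also, $\zeta_-(3/2)\lesssim\Lambda=o(\varepsilon)$. Hence $\zeta_-\lesssim\Lambda$ on $[3/2,2]$, and $\zeta>0$ on $[2,3-1/N]$.

Suppose that the next zero $t'$ of $\zeta$ satisfies $t'<3$. By (21), $F(t')\le0$, and $|\alpha|\le|\zeta|\lesssim\varepsilon$ on $[t',3]$. Since $Q'<0$ on $[3-1/N,3]$,
$$\dot F=-\psi'(0)\alpha+\psi'(t)-\psi''*g=\varepsilon\big(Q'(t)+o(1)\big)<0\qquad\text{on }[t',3].$$
So $F<0$ on $(t',3]$, and (21) gives $\zeta(3)<0$. This contradicts $\zeta(3)=0$. Therefore, $\zeta\ge0$ on $[2,3]$.

*Step 7: Conclusion.* By Steps 4–6, within $[0,3]$ the function $\alpha_-$ vanishes outside $[3/4,2]$ and is $O(\Lambda)$ on that interval. There, $f(3-\tau)\lesssim\varepsilon$ by (P1). Hence $\Gamma\lesssim\varepsilon\Lambda$, which contradicts (19) for small $\mu$. ∎
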